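# Two Snapshots of a Rough Population Identify Individual Forecasts under Low-Dimensional Hidden Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can cross-sectional data predict an individual's future when units follow different dynamics and no covariate says which? We study a population on the $d$-dimensional torus. Each unit follows its own unknown, possibly time-dependent flow, with a uniform bound on $a$ spatial derivatives, and is measured once without noise. The baseline density is a smooth density plus an arbitrarily small Gaussian field of smoothness $\beta$.

For almost every such baseline, two snapshots determine the forecast distribution of every individual, provided these distributions live on sets of Hausdorff dimension
$$r<\min\{2(a-1-\beta),\;d(1-1/a)\}.$$
The law of the hidden heterogeneity may be discrete, continuous or fractal. Uniqueness holds among all mixtures of uniformly $C^a$ flows, including infinite-dimensional ones. For $r\le d-2$ the condition reads $a>\beta+1+r/2$, and we show that this threshold is sharp. Enough smoothness covers every $r<d$, and no amount covers $r=d$. For typical autonomous families with fewer than $d/2$ hidden parameters, drawn independently of the baseline state, three equally spaced snapshots determine the law of the whole trajectory on that time grid. Under a covering-number form of the dimension condition, and without attrition, a convex objective learns the forecasts at a polynomial rate.

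## 1 Introduction

Two patients in the same measured state can progress differently, and so can two cells with the same expression profile. A forecast for an individual is therefore a distribution over futures, conditional on the present state. A longitudinal study observes this distribution directly. A cross-sectional study sees each unit once, so it records no transition at all.

Lagemann, Lagemann, Brunton and Mukherjee [1] ask whether individual forecasts can still be learned from such data. Their framework, CADENCE, gives each unit a mixture of expert dynamics. Its guarantees assume that an observed context determines the mixture, that the vector fields form a finite-dimensional family, and that distinct parameters produce distinct snapshots. The authors name failure of the first condition, unobserved confounding, as their most basic limitation.

We remove all three conditions and assume roughness of the population instead. We keep one idea from [1], that heterogeneity has low dimension, and determine how low that dimension must be.

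**The core insight.** The fine-scale fluctuations of a rough density move with the units. If units in the same state follow different flows, the follow-up density is a superposition of displaced copies of one pattern. At resolution $1/R$, heterogeneity of dimension $r$ produces about $R^r$ copies, while the follow-up supplies $R^d$ measurements. Recovering the copies is a sparse recovery problem whose dictionary is a ball in the diffeomorphism group. Averaging $R^r$ copies also reduces the pattern's amplitude by $R^{-r/2}$, which is why each hidden dimension costs half a derivative.

Our results hold on the torus, for the random rough baselines and uniformly smooth dynamics defined in Sections 2 and 3.

1. **Identifiability without context.** Two snapshots determine the low-dimensional part of the forecast distribution at almost every state. If the true forecasts have low dimension, they are determined entirely, together with any smooth attrition. Competing models need not have low dimension (Theorem 1).
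2. **Sharp limits.** For $r\le d-2$, the smoothness threshold is exactly $\beta+1+r/2$ (Theorem 2). At $r=d$, identifiability fails even for $C^\infty$ dynamics (Proposition 1).
3. **Whole trajectories.** For typical autonomous families with $r<d/2$ hidden parameters, independent of the baseline state, three equally spaced snapshots determine the joint law of all states on the time grid (Theorem 3).
4. **Polynomial rates.** Under a covering bound and without attrition, convex distribution matching recovers the forecasts at a polynomial rate (Theorem 4).

| Guarantee | Dynamics | Variation between units | Data |
|---|---|---|---|
| CADENCE [1] | parametric, assumed observable | determined by context | snapshots over an interval |
| Transport recovery [7] | one unknown diffeomorphism | initial state only | more than $2d+1$ generic pairs of densities |
| Ensemble observability [9] | known and linear | hidden initial state | output distributions over time |
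| This paper | unknown, time-dependent, sufficiently smooth | hidden, arbitrary law, dimension below $d$ | two snapshots of a rough population |

*Table 1: Settings of identifiability guarantees for cross-sectional data.*

## 2 Problem Formulation

**Dynamical model.** States lie in $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with $d\ge2$. A unit starts at $X_0\sim\rho$ and follows
$$\dot X_t=h(X_t,t;w),$$
where $w$ is never observed. Let $T$ be the unit's flow map from baseline to follow-up. We also attach a weight $g(x)\ge0$ to each value of $w$. It accounts for dependence of $w$ on the baseline state, and for attrition or proliferation.

For $a>1$, let $\Theta(a,L)$ be the set of pairs $(T,g)$ in which $T$ is a $C^a$ diffeomorphism, $g\ge0$, and
$$\|DT\|_{C^{a-1}},\quad\|DT^{-1}\|_{C^{a-1}},\quad\|g\|_{C^{a-1}}\ \le L .$$
Velocity fields bounded in $C^a$, uniformly in $t$ and $w$, generate maps of this kind. A *model* is any Borel probability measure $m$ on $\Theta(a,L)$, with the uniform topology. We write $\mathcal M(a,L)$ for the set of models and put $\mathcal M(a)=\bigcup_L\mathcal M(a,L)$.

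A model has a *forecast kernel* and a *transfer operator*:
$$K_m(x,\cdot)=\int g(x)\,\delta_{T(x)}\,m(dT,dg),\qquad A_mf=\int T_\#(gf)\,m(dT,dg). \tag{1}$$
The measure $K_m(x,\cdot)$ describes the future of a unit with baseline state $x$. It is weakly continuous in $x$. We call $m$ *conservative* if each $K_m(x,\cdot)$ has mass one.

The two snapshots are the densities $\rho$ and $A_m\rho$, with $g$ scaled so that the latter has mass one. The task is to recover $K_m$. This is impossible without some restriction.

**Proposition 1 (Non-identifiability at full dimension).** *For every positive continuous density $\rho$, there are two conservative models, both in $\mathcal M(a)$ for every $a$, with the same follow-up snapshot and different forecast kernels.*

*Proof.* Let $\mu$ be a smooth probability density whose support $E$ lies in a ball of radius $1/10$. Take $g=1$ and $T(x)=x+w$ with $w\sim\mu$. The follow-up $\rho_1=\mu*\rho$ is smooth and positive. If $V\ne0$ is smooth and divergence-free, the flow of $V/\rho_1$ contains a map $S\ne\mathrm{id}$ that preserves $\rho_1$. Replacing $T$ by $S\circ T$ leaves the follow-up unchanged.

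Suppose the two kernels agree. Comparing supports gives $S(x+E)=x+E$ for all $x$. Taking $x=y-e$ for each $e\in E$ gives $E+(S(y)-y)\subset E$. No nonzero translation maps such a small compact set into itself, so $S=\mathrm{id}$, a contradiction. $\square$

## 3 Structural Assumptions and Heterogeneity Model

**Assumption 1 (Rough Baseline).** *The baseline is $\rho=\bar\rho+W$, conditioned on $\rho>0$. Here $\bar\rho$ is a positive $C^\infty$ probability density. The field $W$ is centered, stationary and Gaussian, has integral zero, and its Fourier coefficients have variances comparable to $|k|^{-2\beta-d}$ for $k\ne0$, with $\beta>0$.*

This is a Matérn-type perturbation, with Hölder regularity of every order below $\beta$. Its amplitude may be arbitrarily small and $\beta$ may be arbitrarily large. The conditioning event has positive probability, so it does not affect almost-sure statements.

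**Assumption 2 (Hidden Dimension $r$).** *For almost every $x$, the true forecast $K_m(x,\cdot)$ is concentrated on a Borel set of Hausdorff dimension at most $r$.*

This holds whenever the flow depends in a Lipschitz way on a parameter $w\in\mathbb R^r$, whatever the law of $w$. For example, a soft mixture of $J$ smooth experts with hidden routing weights has $r\le J-1$. It also holds when heterogeneity is infinite-dimensional but the outcomes from each state fill only an $r$-dimensional set.

The last assumption is needed only for whole trajectories.

**Assumption 3 (Separated Autonomous Flows).** *The velocity $h(x;w)$ is autonomous and $C^\infty$ on $\mathbb T^d\times\mathcal W$, where $\mathcal W$ is a closed $r$-dimensional manifold. The parameter $w\sim\pi$ is independent of $X_0$, and $g=1$. Write $\Phi^w_t$ for the flow and $\Sigma_t(x)=\{\Phi^w_t(x):w\in\mathcal W\}$. For a given $\Delta>0$ and $(\mathrm{Leb}\otimes\pi)$-almost every $(x,w)$,*
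$$\Sigma_\Delta(\Phi^w_\Delta x)\cap\Sigma_{2\Delta}(x)=\{\Phi^w_{2\Delta}x\}. \tag{2}$$

Both sets in (2) contain the true second step. The condition says that they have no other common point. Theorem 3 shows that this is typical when $2r<d$.

## 4 Estimator and Training Objective

Suppose we have $n$ independent samples from $\rho$ and $n$ from $A_m\rho$, taken from different units. Let $\Pi_R$ be the projection onto Fourier modes $|k|\le R$. Fix a small $\eta>0$ and put $N=R^{1+\eta}$. Define $\hat\rho_0$ by applying $\Pi_N$ to the baseline empirical measure, and $\hat\rho_1$ by applying $\Pi_R$ to the follow-up empirical measure.

The estimator $\hat m$ minimizes
$$\mathcal L(m')=\|\Pi_RA_{m'}\hat\rho_0-\hat\rho_1\|_2 \tag{3}$$
to within $1/n$ over conservative $m'\in\mathcal M(a,L)$. The criterion depends only on the finite matrix $\Pi_RA_{m'}\Pi_N$, so $\hat m$ can be chosen measurably from a countable family.

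Like the cross-sectional loss of [1], (3) is a kernel discrepancy between predicted and observed populations. It is convex in $m'$, and it has no penalty or constraint on the hidden dimension.

## 5 Theoretical Analysis

Define
$$s_*=\max\Big\{\frac d{2a},\ \beta+\frac d2+1-a\Big\},\qquad r_*=d-2s_*=\min\Big\{d\Big(1-\frac1a\Big),\ 2(a-1-\beta)\Big\}. \tag{4}$$
Below, "almost surely" refers to the baseline. One event of probability one serves for all models, including models chosen with knowledge of $\rho$. The proofs are in Appendix A.

**1. From one baseline to all initial states.** The data give the action of $A_m$ on a single density. The main estimate turns this into control of the kernel.

**Proposition 2 (Stability).** *Under Assumption 1, the following holds almost surely. For every $a>1$, $L<\infty$ and $\varepsilon>0$, there is $C<\infty$ such that*
$$\Big(\int\big\|\Pi_R\big(K_m(x,\cdot)-K_{m'}(x,\cdot)\big)\big\|_2^2\,dx\Big)^{1/2}\le CR^{\varepsilon}\Big(R^{s_*}+R^{\beta+d/2}\,\|\Pi_R(A_m-A_{m'})\rho\|_2\Big) \tag{5}$$
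*for all $m,m'\in\mathcal M(a,L)$ and all $R\in\{1,2,4,\dots\}$.*

**2. Identifying the forecasts.**

**Theorem 1 (Identifiability under hidden heterogeneity).** *Under Assumption 1, the following holds almost surely. Let $a>\beta+1$, and let $m,m'\in\mathcal M(a)$ satisfy $A_m\rho=A_{m'}\rho$.*

*(i) For almost every $x$, the measures $K_m(x,\cdot)$ and $K_{m'}(x,\cdot)$ agree on all Borel sets of Hausdorff dimension less than $r_*$.*

*(ii) If $m$ satisfies Assumption 2 with $r<r_*$, then $K_m(x,\cdot)=K_{m'}(x,\cdot)$ for every $x$.*

*Key mechanism.* By (5), the difference of the forecasts lies in the Sobolev space $H^{-s}$ for every $s>s_*$. Such a measure cannot charge a set of dimension below $d-2s$. A competitor must therefore reproduce the whole true forecast, and then it has no mass left to place elsewhere.

*Implication.* As $a\to\infty$, $r_*$ tends to $d$. Among sufficiently smooth models, two snapshots therefore identify the forecasts of any soft mixture of at most $d$ smooth experts. The experts may be nonparametric and time-dependent, and the routing weights may be completely hidden.

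An unknown smooth decoder does not change this. Suppose we observe $F(X_t)$, where $F:\mathbb T^d\to\mathbb R^p$ is a $C^a$ embedding. Let a competitor with a positive baseline and its own $C^a$ embedding $F'$ match both snapshots. The embeddings then have the same image. Conjugating the competitor by $F^{-1}\circ F'$ gives a model in $\mathcal M(a)$ with baseline $\rho$. Under the hypotheses of (ii), the forecasts agree in observation space.

**3. Sharpness.** The inequality $r<r_*$ says that $r<d$, $a>\beta+1+r/2$ and $a>d/(d-r)$. For $r\le d-2$, the last condition follows from the second, because $d/(d-r)\le1+r/2$. The second cannot be lowered.

**Theorem 2 (Half a derivative per hidden dimension).** *Let $0<r<d$ be real, and let $1<a<\beta+1+r/2$. Under Assumption 1, almost surely there are two conservative models in $\mathcal M(a)$ with the same follow-up snapshot and different forecast kernels. Both satisfy Assumption 2 with this $r$, and both are generated by velocity fields bounded in $C^a$.*

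**4. From forecasts to trajectories.** Forecast kernels at different times do not in general determine the joint law of a path. Autonomy supplies the missing link.

**Theorem 3 (Trajectory law from three snapshots).** *Let $r$ be an integer with $1\le r<d/2$, and let $a>\beta+1+r/2$.*

*(i) Under Assumptions 1 and 3, the following holds almost surely. Let $T$ be any random diffeomorphism, independent of $X_0$, such that the law of $(T,1)$ is in $\mathcal M(a)$. If $T(X_0)$ has the law of $X_\Delta$ and $T^2(X_0)$ has the law of $X_{2\Delta}$, then $(T^kX_0)_{k\ge0}$ and $(X_{k\Delta})_{k\ge0}$ have the same law.*

*(ii) Fix $\pi$, $\Delta$ and a smooth family $h_0$. Let $b_i$ be smooth families whose span is dense in $C^0(\mathbb T^d\times\mathcal W;\mathbb R^d)$, with $\sum_i\|b_i\|_{C^k}<\infty$ for every $k$. If the $\zeta_i$ are independent and uniform on $[-1,1]$, then $h=h_0+\sum_i\zeta_ib_i$ satisfies (2) with probability one.*

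*Implication.* By (ii), a typical family satisfies (2) for all $\Delta=2^{-j}$ at once. Snapshots at time zero and at these times then identify the continuous-time path law. Here the competitors are all autonomous random velocity fields that are uniformly bounded in $C^a$ and independent of $X_0$.

**5. Finite samples.** Let $W_1$ denote the Wasserstein distance.

**Theorem 4 (Polynomial rate).** *Let $0\le r<r_*$ and $\kappa=\min\{1,(r_*-r)/2\}$. Suppose $m\in\mathcal M(a,L)$ is conservative. Suppose also that, for all $x$ and all $\delta\le1$, the support of $K_m(x,\cdot)$ is covered by $L\delta^{-r}$ balls of radius $\delta$. Given $\varepsilon>0$, take $\eta$ small enough and $R$ a power of two of order $n^{1/(2\kappa+2\beta+d+r)}$. Under Assumption 1, almost surely,*
$$\mathbb E\int W_1\big(K_{\hat m}(x,\cdot),K_m(x,\cdot)\big)\,dx\ \le\ C\,n^{-\frac{\kappa}{2\kappa+2\beta+d+r}+\varepsilon}.$$
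*The expectation is over the samples. The constant may depend on $\rho$, but not on $m$ or $n$.*

## 6 Related Work

**Population-Level Dynamics.** Weinreb et al. [2] describe the ambiguities of inference from snapshots, including rotation and hidden variables. Existing guarantees restrict the drift to gradients [3], target the velocity of least energy [4], or require one autonomous equation to explain several marginals [5, 6]. These models have no hidden unit-specific vector field.

**Transport Maps and Hidden States.** The closest identifiability result is that of Botvinick-Greenhouse and Yang [7], who determine one diffeomorphism from its action on more than $2d+1$ generic densities. Shrestha and Fu [8] also use several pairs of distributions to eliminate measure-preserving symmetries. Ensemble observability [9] recovers a hidden distribution when the dynamics are known. In Theorem 1 there is one pair of densities, a continuum of unknown maps, and an unknown mixing law.

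**Texture and Sparse Recovery.** Using fluctuations as tracers is an established idea. Differential dynamic microscopy measures speed distributions this way [10], and a smooth deformation can be estimated from one realization of a Gaussian field [11].

Identifying a sparse combination of matrices from one random input is due to Pfander, Rauhut and Tanner [12]. Krahmer, Mendelson and Rauhut [13] obtained nearly optimal bounds for translations and time–frequency shifts, by combining their chaos inequality with Maurey's sampling argument. Lemma 2 is a multiscale version of that method. We apply it to weighted diffeomorphisms at every frequency, with Hausdorff dimension in the role of sparsity. Our use of positivity parallels [14], and the cutoff in Lemma 3 follows Harvey and Polking [15].

## 7 Discussion and Limitations

For a rough population with sufficiently smooth dynamics, individual forecasts do not require a context that reveals each unit's dynamics. It is enough that the futures available from a given state have dimension below that of the state space.

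**Limitations.** The baseline must carry random fine structure that is shared across hidden types. The smoothness of $g$ encodes this sharing. The results do not cover an exactly smooth baseline, unknown measurement noise or diffusion. They identify forecasts from the baseline time and, under Assumption 3, path laws. They do not identify a particular parametrization by experts. We do not claim that the rate in Theorem 4 is optimal, and we give no running-time bound for the infinite-dimensional program (3).

**Future Directions.** The endpoint $a=\beta+1+r/2$ is open. For $d-2<r<d$, we do not know whether the additional condition $a>d/(d-r)$ is necessary.

## Appendix A: Proofs of Theoretical Results

### A.1 Notation and Cited Results

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. The covering number of a set $\mathcal A$ of matrices, at radius $u$ in operator norm, is $\mathcal N(\mathcal A,u)$. Constants in $\lesssim$ may depend on $d,a,L$, the law of the baseline and fixed auxiliary exponents. We use four known results.

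**(F1) Entropy** [16]. For $b>0$, a bounded subset of $C^b([0,1]^d)$ has a uniform-norm $u$-net of log-cardinality $O(u^{-d/b})$.

**(F2) Matrix Khintchine inequality** [17, Theorem 4.1.1]. If $Z_1,\dots,Z_p$ are $D\times D$ matrices of norm at most $b$, and the $\epsilon_i$ are independent random signs, then $\mathbb E\|\sum_i\epsilon_iZ_i\|\le b\sqrt{2p\log(2D)}$.

**(F3) Chaos inequality** [13, Theorem 3.1, with Dudley's bound on $\gamma_2$]. Let $\xi$ be a standard Gaussian vector. Suppose $\gamma$ bounds both $\sup_{\mathcal A}\|M\|$ and $\int_0^\infty\sqrt{\log\mathcal N(\mathcal A,u)}\,du$, and suppose $F\ge\gamma$ bounds $\sup_{\mathcal A}\|M\|_{\rm HS}$. Then, with absolute constants and for all $t>0$,
$$\mathbb P\Big(\sup_{M\in\mathcal A}\big||M\xi|^2-\|M\|_{\rm HS}^2\big|\ge C\gamma F+t\Big)\le2\exp\Big(-c\min\Big\{\frac{t^2}{\gamma^2F^2},\frac t{\gamma^2}\Big\}\Big).$$

**(F4) Prescribed Jacobian** [18, Theorem 1]. Let $\Omega$ be a closed ball and let $b>0$ be a non-integer. If $f\in C^b(\Omega)$ is positive with average one, then some $C^{b+1}$ diffeomorphism $u$ of $\Omega$ fixes the boundary and satisfies $\det Du=f$.

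### A.2 Smooth Transport Nearly Preserves Frequency Scale

For $(T,g)\in\Theta(a,L)$, the operator $f\mapsto T_\#(gf)$ has the form
$$Uf=G\cdot(f\circ S),$$
with $S=T^{-1}$ and $G=(g\circ S)|\det DS|$. Its adjoint has the same form, with $(S,G)=(T,g)$. In both cases $(S,G)\in\Theta(a,L')$ for some $L'=L'(d,a,L)$, and $\|U\|\lesssim1$ on $L^2$.

**Lemma 1.** *For operators $U,U'$ of this form, all $1\le N\le R$ and every fixed integer $q\ge1$,*
$$\|(U-U')\Pi_N\|\lesssim\|G-G'\|_\infty+N\sup_x\operatorname{dist}(Sx,S'x), \tag{6}$$
$$\|(I-\Pi_R)U\Pi_N\|\lesssim(N/R)^q+R^{1-a}. \tag{7}$$

*Proof.* Let $f=\Pi_Nf$ with $\|f\|_2=1$, so that $\|D^kf\|_2\lesssim N^k$.

**Proof of (6).** Put $e=\sup_x\operatorname{dist}(Sx,S'x)$. If $Ne>1$, boundedness of $U$ and $U'$ suffices. Otherwise
$$|f(Sx)-f(S'x)|\le e\,f^\sharp(Sx),\qquad f^\sharp(z)=\sup_{B(z,1/N)}|\nabla f|.$$
The Sobolev inequality on this ball gives
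$$f^\sharp(z)^2\lesssim\sum_{i=0}^dN^{d-2i}\int_{B(z,1/N)}|D^{i+1}f|^2.$$
Integrating in $z$ yields $\|f^\sharp\|_2\lesssim N$, and a change of variables gives (6). This argument uses only that the weights are bounded and that the maps are diffeomorphisms with Jacobians bounded away from zero.

**Proof of (7).** We may assume that $R$ is large. Mollify $G$ and a lift of $S$ at scale $1/R$, using a smooth kernel of integral one whose moments of orders $1,\dots,\lceil a\rceil$ vanish. Then
$$\|G-G_R\|_\infty\lesssim R^{1-a},\qquad\|S-S_R\|_\infty\lesssim R^{-a},$$
$$\|D^iG_R\|_\infty\lesssim R^{(i+1-a)_+}\quad(i\ge0),\qquad\|D^iS_R\|_\infty\lesssim R^{(i-a)_+}\quad(i\ge1).$$
Since $a>1$, we have $S_R\to S$ in $C^1$, uniformly over the class. Hence $S_R$ is a diffeomorphism with Jacobian bounded away from zero. By the proof of (6), replacing $Uf$ by $G_R\cdot(f\circ S_R)$ costs $O(R^{1-a})$ in $L^2$.

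A derivative of order $q$ of the new function is a sum of terms
$$D^{q_0}G_R\cdot(D^kf)\circ S_R\cdot\prod_{i=1}^kD^{q_i}S_R,\qquad q_1,\dots,q_k\ge1,\quad\sum_{i=0}^kq_i=q.$$
If the exponents $(q_0+1-a)_+$ and $(q_i-a)_+$ all vanish, the term is $O(N^q)$ in $L^2$. In general these exponents are at most $q_0$ and $q_i-1$, and those bounds sum to $q-k$. A nonzero exponent is smaller than its bound by $a-1$. So every other term is $O(N^kR^{q-k+1-a})=O(R^{q+1-a})$.

Now apply $\|(I-\Pi_R)v\|_2\lesssim R^{-q}\|D^qv\|_2$. $\square$

### A.3 One Gaussian Vector Controls a Convex Hull

**Lemma 2.** *Let $\mathcal U$ be a set of real $D\times D$ matrices of norm at most one, with $D\ge2$. For an integer $J\ge1$, put*
$$\ell=J+\log D,\qquad\Gamma=\max_{1\le k\le J}2^{-k}\sqrt{1+\log\mathcal N(\mathcal U,2^{-k})}.$$
*Let $\xi$ be standard Gaussian in $\mathbb R^D$. With probability at least $1-2e^{-c\ell^2}-e^{-cD}$, every $M$ in the closed convex hull of $\mathcal U\cup(-\mathcal U)$ satisfies*
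$$\|M\|_{\rm HS}\le2|M\xi|+C\big(\ell^4\Gamma+2^{-J}\sqrt D\big).$$
*The constants are absolute.*

*Proof.* **Step 1 (Increments).** For $U\in\mathcal U$ and $1\le k\le J$, choose $U_k$ within $2^{-k}$ of $U$ from a minimal net. Put $U_0=0$ and
$$\mathcal D_k=\{\pm(U_k-U_{k-1}):U\in\mathcal U\}.$$
These matrices have norm at most $b_k=3\cdot2^{-k}$, and $b_k^2\log|\mathcal D_k|\lesssim\Gamma^2$.

The Minkowski sum $\mathcal C=\sum_{k=1}^J\operatorname{conv}\mathcal D_k$ is compact, convex and symmetric, and its elements have norm at most $3$. Every $M$ in the statement lies within $2^{-J}$ of $\mathcal C$.

**Step 2 (Entropy).** An element of $\operatorname{conv}\mathcal D_k$ is the mean of a random element of $\mathcal D_k$. By symmetrization and (F2), some average of $p$ elements of $\mathcal D_k$ approximates it within $2b_k\sqrt{2\log(2D)/p}$. There are at most $|\mathcal D_k|^p$ such averages, and one ball suffices at radius $u\ge b_k$. Hence
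$$\log\mathcal N(\operatorname{conv}\mathcal D_k,u)\lesssim\ell\,\Gamma^2/u^2.$$
Covering each summand at radius $u/J$ gives $\log\mathcal N(\mathcal C,u)\lesssim\ell^4\Gamma^2/u^2$.

For $u<1/D$, use the volume bound $\log\mathcal N(\mathcal C,u)\le D^2\log(1+6/u)$ instead. Since $\Gamma\ge1/2$, the entropy integral of any subset of $\mathcal C$ is at most $\gamma:=C_0\ell^3\Gamma$. We take $C_0$ large enough that $\gamma\ge3$.

**Step 3 (Lower bound).** Put $F=C_1\ell\gamma$. Apply (F3) to $\{M\in\mathcal C:\|M\|_{\rm HS}=F\}$ with $t=F^2/2$. If $C_1$ is large, then with probability at least $1-2e^{-c\ell^2}$, every member of this set satisfies $|M\xi|\ge F/2$.

Any element of $\mathcal C$ with a larger Hilbert–Schmidt norm can be scaled down into this set. Thus $\|M\|_{\rm HS}\le2|M\xi|+F$ throughout $\mathcal C$.

Finally, $|\xi|\le2\sqrt D$ with probability at least $1-e^{-cD}$. On that event, a perturbation of operator norm $2^{-J}$ changes both sides by $O(2^{-J}\sqrt D)$. $\square$

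### A.4 Proof of Proposition 2 (Stability)

We work with the unconditioned Gaussian field. It suffices to treat fixed $a$, $L$ and $\varepsilon$. Indeed, we can intersect the resulting events over rational values, and then use the nesting of the model classes and the continuity of $s_*$ in $a$.

Put $\sigma=\beta+d/2$. Write $W=\Lambda\xi$, where $\xi$ is real white noise and $\Lambda$ is a Fourier multiplier comparable to $|k|^{-\sigma}$ for $k\ne0$. Let
$$B=A_m-A_{m'},\qquad\nu_x=K_m(x,\cdot)-K_{m'}(x,\cdot).$$
Since $B^*\varphi(x)=\int\varphi\,d\nu_x$, summing over the Fourier basis shows that the left side of (5) equals $\|\Pi_RB\|_{\rm HS}$.

Fix a small $\eta>0$. For a large power of two $R$, define
$$N=R^{1+\eta},\qquad Q=\Pi_R-\Pi_{R/2},\qquad P=\Pi_N-\Pi_{R^{1-\eta}}.$$

**Step 1 (Other input frequencies).** Apply (7), with $q$ large, to the transfer operator $U$ of each pair in $\Theta(a,L)$ and to its adjoint. This gives
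$$\|QU\Pi_{R^{1-\eta}}\|\lesssim R^{1-a},\qquad\|QU(I-\Pi_N)\|=\|(I-\Pi_N)U^*Q\|\lesssim R^{1-a}.$$
Averaging over $m$ and $m'$ yields $\|QB(I-P)\|\lesssim R^{1-a}$. The projection $Q$ has rank $O(R^d)$, and $\|P\bar\rho\|_2$ decays faster than any power of $R$. Therefore
$$\|QB(I-P)\|_{\rm HS}\lesssim R^{d/2+1-a},\qquad\|QBPW\|_2\le\|QB\rho\|_2+CR^{1-a}(1+\|\rho\|_2). \tag{8}$$

**Step 2 (Entropy of single flows).** Let $\mathcal U$ consist of the operators $c_0R^{(1-\eta)\sigma}QUP\Lambda$, as $U$ ranges over these transfer operators. Regard them as real matrices on the range of $\Pi_N$, whose dimension is $D\asymp N^d$. For a small fixed $c_0$, their norms are at most one. By (6) and (F1),
$$\log\mathcal N(\mathcal U,u)\lesssim u^{-d/(a-1)}+(N/u)^{d/a}.$$

Choose $J$ with $2^{-J}\asymp N^{1-a}$. For $u\ge2^{-J}$, the first term is at most a constant times the second. The function $u\mapsto u(N/u)^{d/(2a)}$ is monotone, so its maximum on $[2^{-J},1]$ is at an endpoint. In the notation of Lemma 2,
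$$\Gamma+2^{-J}\sqrt D\lesssim N^{d/(2a)}+N^{d/2+1-a}\lesssim N^{s_*},\qquad\ell\asymp\log R.$$

**Step 3 (All mixtures at once).** The failure probabilities in Lemma 2 are summable over powers of two. Almost surely, its conclusion therefore holds for all large $R$. For all models $m,m'$, the matrix $\frac12c_0R^{(1-\eta)\sigma}QBP\Lambda$ lies in the closed convex hull of $\mathcal U\cup(-\mathcal U)$. Thus
$$\|QBP\Lambda\|_{\rm HS}\lesssim\|QBPW\|_2+R^{-(1-\eta)\sigma}(\log R)^4N^{s_*}.$$
On the range of $P$, the inverse of $\Lambda$ has norm $O(N^\sigma)$. Combine this with (8) and with $\sigma+1-a\le s_*$. For a constant $C_2$ independent of $\eta$, we obtain
$$\|QB\|_{\rm HS}\le C(\rho)\,R^{C_2\eta}\big(R^{s_*}+R^\sigma\|QB\rho\|_2\big).$$

The finitely many remaining frequencies contribute a bounded amount, because $\|B\|\lesssim1$. Summing over dyadic annuli and taking $\eta$ small proves (5). $\square$

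### A.5 Proof of Theorem 1 (Identifiability)

**Lemma 3.** *Let $s>0$, and let $\nu\in H^{-s}(\mathbb T^d)$ be a finite signed measure. Then $\nu(E)=0$ for every Borel set $E$ with $\dim_HE<d-2s$.*

*Proof.* By inner regularity of $|\nu|$, we may assume that $E$ is compact. Choose $t$ with $\dim_HE<t<d-2s$. For any $j_0$, there is a finite cover of $E$ by balls centered in $E$, with radii $2^{-j}$ for $j\ge j_0$, and with at most $2^{jt}$ balls of radius $2^{-j}$.

By mollifying indicators, choose smooth functions $\theta_j$ with values in $[0,1]$. Each equals one on the balls of radius $2^{-j}$, vanishes outside their triples, and satisfies $\|D^k\theta_j\|_\infty\lesssim2^{jk}$. Set
$$\varphi=1-\prod_j(1-\theta_j)=\sum_j\varphi_j,\qquad\varphi_j=\theta_j\prod_{i<j}(1-\theta_i).$$
Leibniz's rule and $\sum_{i\le j}2^i\le2^{j+1}$ give $\|D^k\varphi_j\|_\infty\lesssim2^{jk}$. The support of $\varphi_j$ has volume $O(2^{j(t-d)})$. Interpolating between integer orders,
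$$\|\varphi\|_{H^s}\lesssim\sum_{j\ge j_0}2^{j(s+(t-d)/2)}.$$
As $j_0\to\infty$, this tends to zero, while $\varphi\to\mathbf 1_E$ pointwise and boundedly. Hence $\nu(E)=\lim\int\varphi\,d\nu=0$. $\square$

**Part (i).** When $A_m\rho=A_{m'}\rho$, summing (5) over powers of two gives
$$\int\|\nu_x\|_{H^{-s}}^2\,dx<\infty\qquad\text{for every }s>s_*.$$
Take a sequence $s\downarrow s_*$. For almost every $x$, the measure $\nu_x$ belongs to all of these spaces. By Lemma 3, it vanishes on every Borel set of dimension less than $d-2s_*=r_*$.

**Part (ii).** For almost every $x$, part (i) holds and $K_m(x,\cdot)$ is concentrated on a set $E_x$ of dimension less than $r_*$. For any Borel set $E$,
$$K_{m'}(x,E)\ge K_{m'}(x,E\cap E_x)=K_m(x,E\cap E_x)=K_m(x,E).$$
Thus $-\nu_x$ is a nonnegative measure. On the other hand,
$$\int\rho(x)\,\nu_x(\mathbb T^d)\,dx=\int(A_m\rho-A_{m'}\rho)=0.$$
Since $\rho>0$, we get $\nu_x=0$ for almost every $x$. Weak continuity in $x$ extends this to every $x$. $\square$

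### A.6 Proof of Theorem 2 (Sharpness)

**Step 1 (Heterogeneity smooths the follow-up).** Choose a compact set $E$ of Hausdorff dimension $r$ in a ball of radius $1/10$. Choose it to be the support of a probability measure $\mu$ with $\mu(B(x,\delta))\lesssim\delta^r$. A product of $d$ self-similar Cantor sets of dimension $r/d$ will do.

Let $m$ be the model with $g=1$ and $T(x)=x+w$, where $w\sim\mu$. Its follow-up is the positive density $\rho_1=\mu*\bar\rho+\mu*W$.

Let $\chi_\delta$ be a smooth probability kernel supported in a ball of radius $\delta$, obtained by rescaling a fixed kernel. For a small constant $c$,
$$\sum_{|k|\le R}|\hat\mu(k)|^2\lesssim\|\mu*\chi_{c/R}\|_2^2\le\|\mu*\chi_{c/R}\|_\infty\lesssim R^{d-r}.$$
Hence the Gaussian field $W_R=(\Pi_R-\Pi_{R/2})(\mu*W)$ has pointwise variance $O(R^{-2\beta-r})$. For $p<\infty$, the Bernstein–Nikolskii inequalities give
$$\mathbb E\|W_R\|_{C^b}\lesssim R^{b+d/p}\,\mathbb E\|W_R\|_{L^p}\lesssim R^{b+d/p-\beta-r/2}.$$
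Choose a non-integer $b$ with $a-1\le b<\beta+r/2$, and then take $p$ large. Summing over powers of two shows that $\rho_1\in C^b$ almost surely.

**Step 2 (An invisible rearrangement).** Apply (F4) on a small ball $\Omega$, with $f$ proportional to $\rho_1$. Let $V_\tau\ne\mathrm{id}$ be a short-time flow map of a smooth divergence-free field supported in the interior of $\Omega$. Then $S=u^{-1}\circ V_\tau\circ u$ equals the identity near $\partial\Omega$. It extends to a $C^{b+1}$ diffeomorphism $S\ne\mathrm{id}$ of the torus that preserves $\rho_1$.

Let $m'$ be the law of $(S\circ T,1)$. It lies in $\mathcal M(a)$ and has follow-up $\rho_1$. Its forecasts are supported on the $r$-dimensional sets $S(x+E)$. The last paragraph of the proof of Proposition 1 shows that $K_{m'}\ne K_m$.

For small $\tau$, the map $S$ is $C^1$-close to the identity. Then $S_t=\mathrm{id}+t(S-\mathrm{id})$ is the flow of $(S-\mathrm{id})\circ S_t^{-1}$, which is bounded in $C^a$. Translations are flows of constant fields, so both models come from velocity fields of the stated kind. $\square$

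### A.7 Proof of Theorem 3 (Trajectory Law)

**Part (i).** Since $r$ is an integer with $1\le r<d/2$, we have $r\le d-2$, and hence $r<r_*$. The sets $\Sigma_t(x)$ have dimension at most $r$. The law of $(T^2,1)$ is also in $\mathcal M(a)$. By Theorem 1, the forecast kernels of $T$ and $T^2$ equal the true kernels at times $\Delta$ and $2\Delta$.

In particular, for each $x$, almost every $T$ satisfies
$$T(x)\in\Sigma_\Delta(x),\qquad T^2(x)\in\Sigma_{2\Delta}(x).$$
The graphs of $\Sigma_\Delta$ and $\Sigma_{2\Delta}$ are compact. Using a countable dense set of $x$, we conclude that almost every $T$ satisfies both inclusions for all $x$. Its orbits therefore obey
$$x_{k+2}\in\Sigma_\Delta(x_{k+1})\cap\Sigma_{2\Delta}(x_k)\qquad(k\ge0). \tag{9}$$
True trajectories also obey (9).

The map $(x,w)\mapsto(\Phi^w_\Delta x,w)$ and its inverse preserve the null sets of $\mathrm{Leb}\otimes\pi$. By (2), every intersection in (9) is thus a single point along almost every true trajectory. Consequently, the pair $(X_0,X_\Delta)$ almost surely has exactly one continuation obeying (9).

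The sequences obeying (9) form a compact set. So the pairs with a unique continuation form a Borel set, and the continuation is a continuous function on it. The pair $(X_0,TX_0)$ has the same law as $(X_0,X_\Delta)$. Both path laws are therefore the image of this law under the same function.

**Part (ii).** We begin with a transversality observation. Let $Y$ be a manifold of dimension less than $d$. Let $\Psi(h,y)$, for $y\in Y$, take values in $\mathbb R^d$ or $\mathbb T^d$. Assume it is smooth in $y$ and any finite set of the $\zeta_i$, and that its derivative in $h$ is continuous in the uniform norm of the perturbation. Then, with probability one, $\Psi(h,\cdot)$ has no zero at which this derivative is onto.

To see this, note that at such a zero $\partial\Psi/\partial\zeta_I$ is invertible for some set $I$ of $d$ indices, since the $b_i$ have dense span. Fix $I$ and condition on the other coefficients. By the implicit function theorem, the zeros $(\zeta_I,y)$ with this property form a manifold of dimension $\dim Y<d$. Its projection to $\zeta_I$ is Lebesgue-null. There are only countably many $I$, which proves the observation.

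Now fix $(x,w)$ and write $x_s=\Phi^w_sx$. A perturbation $b$ of $h$ changes $x_t$, to first order, by
$$\int_0^tD\Phi^w_{t-s}(x_s)\,b(x_s;w)\,ds.$$
This expression is onto $\mathbb R^d$ if the orbit passes through some regular arc exactly once during $[0,t]$, because $b$ can be prescribed freely along that arc. We apply the observation three times.

- With $\Psi=h(x;w)$ and $Y$ a point, it shows that $x$ is almost surely not an equilibrium.
- With $\Psi=\Phi^w_tx-x$ and $Y=(0,\infty)$, it shows that $x$ is almost surely not periodic. At the least period, the derivative would be onto.
- With $\Psi=\Phi^u_\Delta\Phi^w_\Delta x-\Phi^v_{2\Delta}x$ and $Y=\mathcal W^2$, it excludes a second point in (2). Such a point gives a zero with $u\ne w$ and $v\ne w$. Perturbations supported near the parameter $w$ then change only $\Phi^w_\Delta x$. As $x$ is neither fixed nor periodic, the derivative is onto, and $\dim Y=2r<d$.

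Thus (2) holds almost surely for each fixed $(x,w)$. The set of $(\zeta,x,w)$ where it fails is a countable union of closed sets, obtained by requiring the second point to be at distance at least $1/j$ from the first. Fubini's theorem finishes the proof. $\square$

### A.8 Proof of Theorem 4 (Polynomial Rate)

Fix a baseline for which Proposition 2 holds. Constants may now depend on it.

**Step 1 (Fitting the snapshots).** Applying (7) to adjoints gives $\|\Pi_RA_{m'}(I-\Pi_N)\|\lesssim R^{1-a}$, uniformly in $m'$. Hence, for every candidate $m'$,
$$\big|\mathcal L(m')-\|\Pi_R(A_{m'}-A_m)\rho\|_2\big|\le e_n,$$
where
$$e_n=C\|\hat\rho_0-\Pi_N\rho\|_2+\|\hat\rho_1-\Pi_RA_m\rho\|_2+CR^{1-a}.$$
Each empirical Fourier coefficient has variance at most $1/n$, so $\mathbb Ee_n\lesssim(N^d/n)^{1/2}+R^{1-a}$. Comparing $\hat m$ with $m$ in (3) gives
$$\|\Pi_R(A_{\hat m}-A_m)\rho\|_2\le2e_n+1/n.$$
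Put $\nu_x=K_m(x,\cdot)-K_{\hat m}(x,\cdot)$. Proposition 2 yields
$$\mathbb E\int\|\Pi_R\nu_x\|_2\,dx\lesssim R^{O(\eta)}\big(R^{s_*}+R^{\beta+d}n^{-1/2}\big). \tag{10}$$

**Step 2 (Using positivity).** Let $\delta=R^{\eta-1}$, and take $\chi_\delta$ as in Section A.6. Its Fourier coefficients decay rapidly beyond frequency $1/\delta$, and $|\hat\nu_x|\le2$. Therefore
$$\|\nu_x*\chi_\delta\|_2\le\|\Pi_R\nu_x\|_2+O(1).$$
By the covering assumption, $K_m(x,\cdot)*\chi_\delta$ is supported on a set $Z_x$ of volume $O(\delta^{d-r})$. The function $\nu_x*\chi_\delta$ has integral zero and is nonpositive outside $Z_x$. Its $L^1$ norm is twice the integral of its positive part, so
$$\|\nu_x*\chi_\delta\|_1\le2|Z_x|^{1/2}\,\|\nu_x*\chi_\delta\|_2.$$

Convolution with $\chi_\delta$ moves a probability measure by at most $\delta$ in $W_1$. On the torus, $W_1$ is bounded by a constant times the $L^1$ distance. With (10) and $s_*=(d-r_*)/2$, we conclude that
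$$\mathbb E\int W_1\big(K_{\hat m}(x,\cdot),K_m(x,\cdot)\big)\,dx\lesssim R^{O(\eta)}\Big(R^{-1}+R^{-(r_*-r)/2}+R^{\beta+(d+r)/2}n^{-1/2}\Big).$$
For the stated choice of $R$, the bracket is $O(R^{-\kappa})$. Taking $\eta$ small completes the proof. $\square$
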